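\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label=(\roman*)}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}

\title{Data Processing for Generalized Bregman Distances\\ of the Matrix Logarithm}
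\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Each representative function of a maximally monotone operator defines a generalized Bregman distance. For the matrix logarithm, the Fenchel--Young representative gives the quantum relative entropy, which is jointly convex and cannot increase under a quantum channel. We ask whether other representatives share these properties. We prove that the Fitzpatrick function does, as do the Fitzpatrick functions of all higher orders, and that equality occurs exactly for reversible channels. The largest representative fails already for $2\times2$ matrices. In the lowest order, our theorem says that the largest violation of the triangle inequality by the relative entropy cannot increase under a channel. Equivalently, Lindblad's inequality has a new remainder term, whose constant we show to be optimal. The proof writes the defect in Lieb's concavity theorem as an integral of squared commutators, and shows that these integrals telescope along an optimal chain of matrices.
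\end{abstract}

\section{Introduction}

In what follows, $\HH_n$ is the space of Hermitian $n\times n$ matrices with inner product $\scal AB=\Tr AB$, and $\PP_n$ is its cone of positive definite matrices. A \emph{state} is a member of $\PP_n$ with trace one. A \emph{channel} is a completely positive, trace-preserving linear map $\Phi$ from $n\times n$ to $k\times k$ matrices. We call it \emph{strictly positive} if $\Phi(I)\in\PP_k$, in which case $\Phi(\PP_n)\subseteq\PP_k$.

The logarithm $\log\colon\PP_n\to\HH_n$ is maximally monotone, being the subdifferential of $\ent(X):=\Tr(X\log X-X)$. The Bregman distance of $\ent$ is Umegaki's relative entropy
\begin{equation}\label{e:D}
\D(X,Y):=\Tr(X\log X-X\log Y-X+Y).
\end{equation}
Using Lieb's concavity theorem \cite{Lieb}, Lindblad \cite{Lin74,Lin75} proved that $\D$ is jointly convex and satisfies the \emph{data processing inequality} $\D(\Phi X,\Phi Y)\le\D(X,Y)$. Petz \cite{Petz} determined the cases of equality. Remainder terms have since been found in terms of recovery maps \cite{FR,SBT}, and Yang \cite{Yang} recently gave an exact integral formula for the difference of the two sides.

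Burachik and Mart\'inez-Legaz \cite{BML} attached a distance to every representative function $h$ of a maximally monotone operator. For the logarithm it is
\begin{equation}\label{e:GBD}
\D_h(X,Y):=h(X,\log Y)-\scal X{\log Y}\qquad(X,Y\in\PP_n),
\end{equation}
and the Fenchel--Young representative returns \eqref{e:D}. Burachik, Dao and Lindstrom \cite{BDL} named \eqref{e:GBD} the \emph{generalized Bregman distance} (GBD). For $n=1$ they computed it for the smallest representative, which is the Fitzpatrick function, and for the largest. Both answers have the form $y\,q(x/y)$ with $q$ convex. They are therefore Csisz\'ar divergences, and they obey the classical data processing inequality.

For matrices this explanation is unavailable. A representative is convex in $(X,\log Y)$, which says little about convexity in $(X,Y)$. This leads to our question: \emph{do the extreme GBDs of the matrix logarithm still satisfy data processing?} The Fitzpatrick function gives the distance
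\begin{equation}\label{e:D2}
\D_2(X,Y)=\sup_{Z\in\PP_n}\scal{X-Z}{\log Z-\log Y}
=\D(X,Y)-\inf_{Z\in\PP_n}\big(\D(X,Z)+\D(Z,Y)\big).
\end{equation}
This is a \emph{difference} of two functions that decrease under channels, so Lindblad's theorem does not decide the question.

Both terms have commutative precedents. Rakotomandimby, Chancelier, De~Lara and Blondel \cite{RCDB} use Fitzpatrick functions as losses on the simplex, and they relate them to Bregman distances as in \eqref{e:D2}. The infimum over probability vectors is the chained Kullback--Leibler divergence of Pavlichin and Weissman \cite{PW}, which measures the least dissipation in finite relaxation protocols \cite{AHYKW}. We know of no earlier treatment of the convexity or monotonicity of \eqref{e:D2} for noncommuting matrices.

\subsection{Outline and contributions}

Section~\ref{s:prelim} collects the known results that we use. These include the Fitzpatrick functions of order $m\ge2$, whose distances satisfy $\D_2\le\D_3\le\cdots\uparrow\D$.

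In Section~\ref{s:compute} we describe $\D_m$ through an optimal chain of matrices, and we check that $\D_2$ is not one of the familiar quantum $f$-divergences. We also compute the largest representative of the matrix logarithm. Its distance violates data processing for every $n\ge2$.

Section~\ref{s:main} contains the main results. Every $\D_m$ is jointly convex (Theorem~\ref{t:convex}) and satisfies data processing, with equality only for reversible channels (Theorem~\ref{t:dpi}). Lindblad's inequality is the limit $m\to\infty$, and each finite $m$ strengthens it (Corollary~\ref{c:remainder}). Data processing persists when all matrices are constrained to be states (Corollary~\ref{c:states}), although joint convexity is then lost (Example~\ref{ex:simplex}). That example also shows that a Fitzpatrick distance does not inherit joint convexity from the corresponding Bregman distance in general. Section~\ref{s:conclusion} lists open questions.

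\section{Preliminaries on the matrix logarithm}\label{s:prelim}

\subsection{Representative functions}

Let $S\colon\HH_n\rightrightarrows\HH_n$ be maximally monotone with graph $\mathcal G(S)$. The family $\mathcal H(S)$ of \emph{representatives} consists of the convex lower semicontinuous (lsc) functions $h(X,V)\ge\scal XV$ for which equality holds exactly on $\mathcal G(S)$. For $m\ge2$, and with $Z_m:=X$, the \emph{Fitzpatrick function of order $m$} is
\[
F_{S,m}(X,V):=\sup\Big\{\scal{Z_1}V+\sum_{i=1}^{m-1}\scal{Z_{i+1}-Z_i}{V_i}\;:\;(Z_i,V_i)\in\mathcal G(S),\ 1\le i\le m-1\Big\}.
\]

\begin{fact}\label{f:rep}\leavevmode
\begin{enumerate}
\item The smallest member of $\mathcal H(S)$ is the Fitzpatrick function $F_{S,2}$ \cite{Fitz}.
\item\label{f:sigma} The largest member $\sigma_S$ is the closed convex hull of the function that equals $\scal XV$ on $\mathcal G(S)$ and $+\infty$ elsewhere \cite{BS}.
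\item If $S=\partial f$ with $f$ proper, convex and lsc, then $F_{S,m}$ increases to $f\oplus f^*$ as $m\to\infty$ \cite{BBBRW}. In particular, each $F_{S,m}$ belongs to $\mathcal H(S)$.
\end{enumerate}
\end{fact}

We write $\D_m$ for the GBD \eqref{e:GBD} of $F_{\log,m}$. As in \cite{BDL}, a bar denotes the lower closure of a function, after it has been set to $+\infty$ off $\PP_n\times\PP_n$. The closure of a finite convex function on $\PP_n\times\PP_n$ is convex, and it agrees with the function on that open set.

\subsection{The relative entropy and its Hessian}

A channel $\Phi$ is \emph{reversible} on $\{X,Y\}$ if some channel $\Psi$ satisfies $\Psi\Phi X=X$ and $\Psi\Phi Y=Y$.

\begin{fact}\label{f:matrix}\leavevmode
\begin{enumerate}
\item\label{f:lieb} For every square matrix $C$ and $s\in[0,1]$, the function $W\mapsto\Tr C^*W^sCW^{1-s}$ is concave on $\PP_n$ \cite{Lieb}.
\item\label{f:log} The logarithm is operator concave. For $n\ge2$ there are $X,Y\in\PP_n$ with $\log Y\le\log X$ and $Y\not\le X$ \cite[Chapter~V]{Bhatia}.
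\item\label{f:lsc} The usual extension of $\D$ to positive semidefinite pairs is jointly convex and lsc. It does not increase under channels, and it is unchanged when both arguments are conjugated by an isometry \cite{Lin74,Lin75,OP}.
\item\label{f:petz} If $X,Y\in\PP_n$ and a strictly positive channel satisfies $\D(\Phi X,\Phi Y)=\D(X,Y)$, then $\Phi$ is reversible on $\{X,Y\}$ \cite{Petz}.
\end{enumerate}
\end{fact}

For $Z\in\PP_n$, the derivative of $\exp$ at $\log Z$ is
\[
E_Z(A):=\int_0^1Z^sAZ^{1-s}\,ds .
\]
This is a positive definite operator on $\HH_n$, with $E_Z(I)=Z$ and $E_Z^{-1}=\log'(Z)$. For $A\in\HH_n$ put
\[
b_A(Z):=\scal A{E_ZA},\qquad \Delta_A(X,Y):=b_A'(Y)[X]-b_A(X).
\]
The function $b_A$ is positively homogeneous of degree one, and it is concave by Fact~\ref{f:matrix}\ref{f:lieb}. Hence $\Delta_A$ is the Bregman distance of $-b_A$, and $A\mapsto\Delta_A(X,Y)$ is a positive semidefinite quadratic form. We call $\Delta_A$ the \emph{Lieb defect}.

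The following computation underlies the usual criterion for joint convexity of Bregman distances; compare \cite{BB}.

\begin{lemma}\label{l:hess}
For $X,Y\in\PP_n$ and $A,B\in\HH_n$,
\[
\frac{d^2}{dt^2}\Big|_{t=0}\D(X+tE_XB,\,Y+tE_YA)=b_{B-A}(X)+\Delta_A(X,Y).
\]
\end{lemma}
\begin{proof}
Put $\dot Y=E_YA$. By \eqref{e:D}, the left side is
\[
b_B(X)-2\scal{E_XB}A-\scal X{\log''(Y)[\dot Y,\dot Y]}.
\]
Differentiating $E_Y=\log'(Y)^{-1}$ gives $b_A'(Y)[X]=-\langle\dot Y,\log''(Y)[X,\dot Y]\rangle$. Since the third derivative of $\ent$ is symmetric, this equals $-\langle X,\log''(Y)[\dot Y,\dot Y]\rangle$. Now add and subtract $b_A(X)$.
\end{proof}

\section{Computing the distances of the matrix logarithm}\label{s:compute}

\subsection{The Fitzpatrick distances and optimal chains}

A \emph{chain} from $Y$ to $X$ is a sequence $Z_0=Y,Z_1,\dots,Z_m=X$ in $\PP_n$. The definition of $F_{\log,m}$ gives
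\begin{equation}\label{e:work}
\D_m(X,Y)=\sup_{\text{chains}}\ \sum_{i=1}^{m-1}\scal{Z_{i+1}-Z_i}{\log Z_i-\log Y}.
\end{equation}
The $i$th term equals $\D(Z_{i+1},Y)-\D(Z_{i+1},Z_i)-\D(Z_i,Y)$. Summing, we obtain
\begin{equation}\label{e:chain}
\D_m=\D-\M_m,\qquad\text{where}\quad \M_m(X,Y):=\inf_{\text{chains}}\ \sum_{i=0}^{m-1}\D(Z_{i+1},Z_i).
\end{equation}

To treat trace constraints at the same time, we allow multipliers $\lambda\in\RR^{m-1}$ and set
\[
J^\lambda:=\sum_{i=0}^{m-1}\D(Z_{i+1},Z_i)+\sum_{i=1}^{m-1}\lambda_i\Tr Z_i,\qquad
\M_m^\lambda:=\inf_{\text{chains}}J^\lambda,\qquad \D_m^\lambda:=\D-\M_m^\lambda .
\]
Thus $\D_m^0=\D_m$. The reader may take $\lambda=0$ until Corollary~\ref{c:states}.

\begin{proposition}[The optimal chain]\label{p:chain}
Let $X,Y\in\PP_n$. The sublevel sets of $J^\lambda$ are compact subsets of $\PP_n^{m-1}$, and $J^\lambda$ has a unique minimizer, which depends smoothly on $(X,Y)$. With $K_i:=\log Z_i-\log Y$, the minimizer is characterized by
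\begin{equation}\label{e:opt}
Z_{i+1}-Z_i=E_{Z_i}\big(K_i-K_{i-1}+\lambda_iI\big)\qquad(1\le i\le m-1).
\end{equation}
Moreover, $\D_m^\lambda$ is smooth and invariant under simultaneous unitary conjugation, and for every state $\omega$,
\begin{equation}\label{e:tensor}
\D_m^\lambda(X\otimes\omega,Y\otimes\omega)=\D_m^\lambda(X,Y).
\end{equation}
\end{proposition}
\begin{proof}
Define $c_{m-1}=1$ and $\log c_{i-1}=c_i-1-\lambda_i$. Then
\[
J^\lambda=\sum_{i=0}^{m-1}\D(Z_{i+1},c_iZ_i)+(1-c_0)\Tr Y,
\]
so on a sublevel set each of the nonnegative terms $\D(Z_{i+1},c_iZ_i)$ is bounded.

Let $P,Q\in\PP_n$. Let $q_j$ be the eigenvalues of $Q$, and $p_j$ the diagonal entries of $P$ in a corresponding eigenbasis. Jensen's inequality gives
\[
\D(P,Q)\ge\sum_j\big(p_j\log(p_j/q_j)-p_j+q_j\big),
\]
and each summand is nonnegative. So when $\D(P,Q)$ is bounded, an upper bound on $Q$ gives one on $P$, and a positive lower bound on $P$ gives one on $Q$. Upper bounds therefore pass along the chain from $Y$, and lower bounds pass back from $X$. This proves compactness.

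Move $Z_i$ in the direction $E_{Z_i}C_i$, with $C_0=C_m=0$. By Lemma~\ref{l:hess}, the second derivative of $J^\lambda$ is at least $\sum_ib_{C_{i+1}-C_i}(Z_{i+1})$, which is positive unless all $C_i$ vanish. So the minimizer is the only critical point, and it is smooth by the implicit function theorem. The gradient in $Z_i$ is
\[
-E_{Z_i}^{-1}(Z_{i+1}-Z_i)+K_i-K_{i-1}+\lambda_iI,
\]
which gives \eqref{e:opt}. Unitary invariance is clear. Finally, $E_{Z\otimes\omega}(A\otimes I)=E_Z(A)\otimes\omega$, so the chain $(Z_i\otimes\omega)$ satisfies \eqref{e:opt} whenever $(Z_i)$ does. This gives \eqref{e:tensor}.
\end{proof}

\begin{example}[Commuting matrices]\label{ex:comm}
For diagonal $X$ and $Y$, the equations \eqref{e:opt} decouple into scalar ones. If $m=2$ and $\lambda=0$, they read $x=z(1+\log(z/y))$. Hence $z=x/\W(ex/y)$, where $\W$ is the Lambert function, and
\[
\D_2(X,Y)=\sum_jy_j\,q(x_j/y_j),\qquad q(x):=x\Big(\W(ex)+\frac1{\W(ex)}-2\Big).
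\]
This is the distance computed in \cite{BDL} from the formula of \cite{BMS}.
\end{example}

\begin{remark}[Comparison with known quantum $f$-divergences]
The standard and maximal $f$-divergences \cite{HM}, and the hockey-stick $f$-divergence of Hirche and Tomamichel \cite{HT}, give three extensions of Example~\ref{ex:comm} to noncommuting states. None of them is $\D_2$. We include the check, although it is not used later.

Take $Y=\operatorname{diag}(a,b)$ with $a+b=1$, and $N=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Write $e_k=\ent^{(k)}(Y)[N,\dots,N]$ and $\Gamma=\log''(Y)[N,N]$. Substituting $Z=Y+\frac\varepsilon2N+\varepsilon^2V$ in \eqref{e:D2} and maximizing over $V$ gives
\[
\D_2(Y+\varepsilon N,Y)=\frac{e_2}4\varepsilon^2+\frac{e_3}{16}\varepsilon^3+\Big(\frac{e_4}{96}+\frac{\scal\Gamma{E_Y\Gamma}}{256}\Big)\varepsilon^4+O(\varepsilon^5).
\]
As $b\to0$, we have $e_2/4\sim\frac12\log(1/b)$. The $\varepsilon^2$ coefficients of the standard and maximal $q$-divergences are, respectively,
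\[
\frac{bq(a/b)+aq(b/a)}{(a-b)^2}\sim\log(1/b)\qquad\text{and}\qquad\frac1{4ab}.
\]

The hockey-stick $f$-divergence of this pair is $\varepsilon^2\int f''(1+\varepsilon v)\eta(v)\,dv$. Here $\eta(v)$ is the trace of the positive part of $N-vY$ for $v>0$, and of its negative part for $v<0$. For $f(x)=x\log x$ this divergence is $\D$ \cite{Frenkel,HT}, so in general its $\varepsilon^4$ coefficient is $f^{(4)}(1)e_4/48$. Since $q^{(4)}(1)=19/32$, agreement with $\D_2$ would require $\scal\Gamma{E_Y\Gamma}=e_4/2$. But with $I_{jk}=\int_0^\infty(a+u)^{-j}(b+u)^{-k}du$, we have
\[
\scal\Gamma{E_Y\Gamma}=4(aI_{21}^2+bI_{12}^2)\sim4/b,\qquad e_4/2=6I_{22}\sim6/b .
\]
\end{remark}

\subsection{The largest representative}

The scalar formula of \cite[Section~3]{BDL} extends to matrices, with the Loewner order in place of the order of $\RR$.

\begin{proposition}[The representative $\sigma_{\log}$]\label{p:sigma}
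We have $\sigma_{\log}(X,V)=\Tr X\log X$ if $X\in\PP_n$ and $V\le\log X$, and $\sigma_{\log}(X,V)=+\infty$ otherwise.
\end{proposition}
\begin{proof}
Call the proposed function $h$. Its domain is convex by Fact~\ref{f:matrix}\ref{f:log}. The domain is also closed, because $V\le\log X$ forces $\lambda_{\min}(X)\ge e^{\lambda_{\min}(V)}$. So $h$ is convex and lsc, and it equals $\scal XV$ on the graph of $\log$. Fact~\ref{f:rep}\ref{f:sigma} gives $h\le\sigma_{\log}$.

Conversely, let $V=\log X-P$ with $P\ge0$. The matrices $X_j=e^{-jP}$ and $X_j\log X_j$ are bounded. Hence the convex combinations
\[
\big(1-\tfrac1j\big)\big(X,\log X,\Tr X\log X\big)+\tfrac1j\big(X_j,-jP,\Tr X_j\log X_j\big)
\]
converge to $(X,V,\Tr X\log X)$, which therefore lies in the epigraph of $\sigma_{\log}$.
\end{proof}

\begin{corollary}[The largest GBD]
For $n\ge2$, the distance $\D_{\sigma_{\log}}$ is not jointly convex and does not satisfy data processing.
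\end{corollary}
\begin{proof}
By Proposition~\ref{p:sigma}, $\D_{\sigma_{\log}}(X,Y)$ is finite exactly when $\log Y\le\log X$. Take $X,Y$ as in Fact~\ref{f:matrix}\ref{f:log}, and let $\Phi$ delete the off-diagonal entries in an eigenbasis of $X-Y$. Some diagonal entry of $\Phi Y$ exceeds that of $\Phi X$, so
\[
\D_{\sigma_{\log}}(\Phi X,\Phi Y)=+\infty>\D_{\sigma_{\log}}(X,Y).
\]
Since $\Phi$ is an average of unitary conjugations, joint convexity fails as well.
\end{proof}

\section{A convexity framework for the Fitzpatrick distances}\label{s:main}

In view of \eqref{e:chain} and Lemma~\ref{l:hess}, we must compare the Lieb defect of the pair $(X,Y)$ with the sum of the defects along its optimal chain. We first put the defect in a form that allows this comparison.

\subsection{The Lieb defect as an integral of squared commutators}

Let $\Sigma=\{\zeta=s+it:0<s<1\}$. For $0<r<1$, let $\mu_r$ be the harmonic measure on $\partial\Sigma$ seen from $r$, and let
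\[
g_r(s+it):=\frac1{4\pi}\log\frac{\cosh\pi t-\cos\pi(s+r)}{\cosh\pi t-\cos\pi(s-r)}
\]
be the Green function of the strip. It is positive, with total mass $r(1-r)/2$. If $u$ is smooth near $\overline\Sigma$ and is bounded on $\overline\Sigma$ together with its first two derivatives, then Green's formula states that
\begin{equation}\label{e:green}
\int_{\partial\Sigma}u\,d\mu_r-u(r)=\int_\Sigma g_r\,\nabla^2u\;ds\,dt .
\end{equation}

Fix $Y\in\PP_n$ and $A\in\HH_n$. Put
\[
A_{r,\zeta}:=Y^{(r-\zeta)/2}AY^{(\zeta-r)/2},\qquad \mathcal A:=\operatorname{span}\{Y^wAY^{-w}:w\in\CC\}.
\]
For $W\in\PP_n$ and $K,L\in\HH_n$, define
\begin{equation}\label{e:F}
\F(W;K,L):=\int_0^1\!\!\int_\Sigma g_r(\zeta)\,\operatorname{Re}\Tr\Big([K,A_{r,\zeta}]^*\,W^s\,[L,A_{r,\zeta}]\,W^{1-s}\Big)\,ds\,dt\,dr ,
\end{equation}
and abbreviate $\F(W;K):=\F(W;K,K)$. Here $W$ and $K$ are independent variables.

\begin{lemma}\label{l:F}
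The function $\F$ is smooth, and the following hold:
\begin{enumerate}
\item\label{l:F1} $\F(W;\cdot,\cdot)$ is a positive semidefinite symmetric bilinear form, and $\F(W;K,I)=0$.
\item\label{l:F2} $\F(W;K)=0$ if and only if $K$ commutes with every member of $\mathcal A$.
\item\label{l:F3} $\F(\cdot;K)$ is concave on $\PP_n$.
\item\label{l:F4} $\Delta_A(Z,Y)=\F(Z;\log Z-\log Y)$ for every $Z\in\PP_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Imaginary powers of $Y$ are unitary, so $A_{r,\zeta}$ is bounded. As the measure in \eqref{e:F} is finite, we may differentiate under the integral.

\ref{l:F1}: The trace in \eqref{e:F} is the Hilbert--Schmidt inner product of $W^{s/2}[K,A_{r,\zeta}]W^{(1-s)/2}$ with the same expression in $L$.

\ref{l:F2}: Since $g_r>0$, we have $\F(W;K)=0$ exactly when the entire function $w\mapsto[K,Y^wAY^{-w}]$ vanishes on a nonempty open set, that is, identically.

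\ref{l:F3}: The integrand is concave in $W$ by Fact~\ref{f:matrix}\ref{f:lieb}.

\ref{l:F4}: Let $K=\log Z-\log Y$ and fix $r$. The entire function
\[
G(\zeta):=Z^{\zeta/2}A_{r,\zeta}Z^{(1-\zeta)/2}
\qquad\text{has derivative}\qquad
G'(\zeta)=\tfrac12Z^{\zeta/2}[K,A_{r,\zeta}]Z^{(1-\zeta)/2}.
\]
The function $u:=\Tr G^*G$ is bounded on $\overline\Sigma$ with its derivatives, and $\nabla^2u=4\Tr G'^*G'$. Explicitly,
\[
u(\zeta)=\Tr A_{r,\zeta}^*Z^sA_{r,\zeta}Z^{1-s},\qquad
\nabla^2u(\zeta)=\Tr[K,A_{r,\zeta}]^*Z^s[K,A_{r,\zeta}]Z^{1-s}.
\]
In particular $u(r)=\Tr AZ^rAZ^{1-r}$. On $\partial\Sigma$ we have $s\in\{0,1\}$, so there $u$ is \emph{linear} in $Z$. Integrating \eqref{e:green} over $r$ therefore yields a linear functional $\ell$, depending only on $Y$ and $A$, such that
\[
\ell(Z)-b_A(Z)=\F(Z;\log Z-\log Y)\qquad(Z\in\PP_n).
\]
The right side attains its minimum, zero, at $Z=Y$. Hence $\ell=b_A'(Y)$.
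\end{proof}

\begin{remark}
Analytic families on a strip already appear in Lieb's proof \cite{Lieb}, and applying \eqref{e:green} to a squared norm is the classical Littlewood--Paley device. Yang \cite{Yang} uses that device, with a different analytic family, to express the loss of relative entropy under a channel. Other exact remainders for Lieb's theorem are given in \cite{Zhou}. What we need from \eqref{e:F} is its separate dependence on $W$ and $K$: it is concave in one and quadratic in the other.
\end{remark}

\subsection{Joint convexity}

The next result is the central step. It is a reverse triangle inequality for the Lieb defect, and it holds for all $A$ along the same chain.

\begin{proposition}[Telescoping along the optimal chain]\label{p:tele}
Let $(Z_i)$ be the optimal chain from $Y$ to $X$, and let $A\in\HH_n$. Then
\begin{equation}\label{e:tele}
\Delta_A(X,Y)-\sum_{i=0}^{m-1}\Delta_A(Z_{i+1},Z_i)\ \ge\ \F(X;K_{m-1})+\sum_{i=1}^{m-1}\F(Z_i;K_i-K_{i-1})\ \ge\ 0 .
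\end{equation}
\end{proposition}
\begin{proof}
For $1\le i\le m-1$, let $d_i$ be the derivative of $\Delta_A(\cdot,Y)$ at $Z_i$ in the direction $Z_{i+1}-Z_i$. We compute it in two ways.

By the definition of $\Delta_A$ and Euler's identity $b_A'(Z_i)[Z_i]=b_A(Z_i)$,
\[
d_i=\big(b_A'(Y)-b_A'(Z_i)\big)[Z_{i+1}-Z_i]=\Delta_A(Z_{i+1},Y)-\Delta_A(Z_{i+1},Z_i)-\Delta_A(Z_i,Y).
\]
So $\sum_id_i$ is the left side of \eqref{e:tele}.

Next we differentiate the formula in Lemma~\ref{l:F}\ref{l:F4}. By \eqref{e:opt}, the derivative of $\log$ at $Z_i$ in the direction $Z_{i+1}-Z_i$ is $K_i-K_{i-1}+\lambda_iI$. The multiple of $I$ drops out by Lemma~\ref{l:F}\ref{l:F1}, and so
\[
d_i=\partial_W\F(Z_i;K_i)[Z_{i+1}-Z_i]+2\F(Z_i;K_i,K_i-K_{i-1}).
\]
Concavity and bilinearity give, respectively,
\begin{align*}
\partial_W\F(Z_i;K_i)[Z_{i+1}-Z_i]&\ge\F(Z_{i+1};K_i)-\F(Z_i;K_i),\\
2\F(Z_i;K_i,K_i-K_{i-1})&=\F(Z_i;K_i)-\F(Z_i;K_{i-1})+\F(Z_i;K_i-K_{i-1}).
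\end{align*}
Adding these, we obtain
\[
d_i\ge\F(Z_{i+1};K_i)-\F(Z_i;K_{i-1})+\F(Z_i;K_i-K_{i-1}).
\]
On summing over $i$, the first two terms telescope to $\F(X;K_{m-1})$, because $K_0=0$.
\end{proof}

\begin{theorem}[Joint convexity of $\D_m$]\label{t:convex}
Let $n\ge1$, $m\ge2$ and $\lambda\in\RR^{m-1}$. Then the following hold:
\begin{enumerate}
\item\label{t:c1} $\D_m^\lambda$ is jointly convex on $\PP_n\times\PP_n$. In particular, so is $\D_m$.
\item\label{t:c2} If the second derivative of $\D_m^\lambda$ vanishes at some point in some direction, then so does that of $\D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $(X,Y)$, with optimal chain $(Z_i)$. Every direction has the form $(E_XB,E_YA)$ with $A,B\in\HH_n$. Let $\kappa$ be the second derivative of $\D_m^\lambda$ in this direction, and put $N=B-A$.

Choose any $C_1,\dots,C_{m-1}\in\HH_n$, and set $C_0=A$ and $C_m=B$. For small $t$, the value of $J^\lambda$ on the chain $(Z_i+tE_{Z_i}C_i)$ is at least $\M_m^\lambda(X+tE_XB,Y+tE_YA)$, with equality at $t=0$. Both functions of $t$ are smooth, so their second derivatives at $0$ are ordered in the same way. Lemma~\ref{l:hess} gives
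\begin{equation}\label{e:kappa}
\kappa\ge b_N(X)+\Delta_A(X,Y)-\sum_{i=0}^{m-1}\Big(b_{C_{i+1}-C_i}(Z_{i+1})+\Delta_{C_i}(Z_{i+1},Z_i)\Big).
\end{equation}

\ref{t:c1}: Take $C_1=\dots=C_{m-1}=A$. The right side of \eqref{e:kappa} becomes the left side of \eqref{e:tele}, so $\kappa\ge0$.

\ref{t:c2}: Suppose that $\kappa=0$. We show that $\Delta_A(X,Y)=0$ and $b_N(X)=0$, which suffices by Lemma~\ref{l:hess}.

By the preceding step, each $\F(Z_i;K_i-K_{i-1})$ vanishes. Lemma~\ref{l:F}\ref{l:F2} then shows that $K_0,\dots,K_{m-1}$ commute with $\mathcal A$. Write $Z=Z_{m-1}$. The maps $[\log Z,\cdot\,]$ and $[\log Y,\cdot\,]$ agree on $\mathcal A$ and leave it invariant. Exponentiating gives
\[
Z^sCZ^{-s}=Y^sCY^{-s}\in\mathcal A\qquad(C\in\mathcal A,\ s\in\RR).
\]
By \eqref{e:opt}, $X=E_Z(H)$, where $H=(1+\lambda_{m-1})I+K_{m-1}-K_{m-2}$ commutes with $\mathcal A$. Hence $Z^sHZ^{1-s}C=(YCY^{-1})Z^sHZ^{1-s}$ for $C\in\mathcal A$. Integrating over $s$ yields $XCX^{-1}=YCY^{-1}$.

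The maps $C\mapsto XCX^{-1}$ and $C\mapsto YCY^{-1}$ are positive definite for the Hilbert--Schmidt inner product. They agree on the invariant subspace $\mathcal A$, so their logarithms agree there too. That is, $\log X-\log Y$ commutes with $\mathcal A$. Lemma~\ref{l:F}\ref{l:F2} and \ref{l:F4} give $\Delta_A(X,Y)=0$. By \eqref{e:tele}, all the $\Delta_A(Z_{i+1},Z_i)$ vanish as well.

Now use \eqref{e:kappa} with $C_{m-1}=A+\varepsilon N$ and $C_i=A$ for $i<m-1$. The positive semidefinite form $C\mapsto\Delta_C(X,Z)$ vanishes at $A$, so $\Delta_{A+\varepsilon N}(X,Z)=\varepsilon^2\Delta_N(X,Z)$. Therefore
\[
0\ge\big(1-(1-\varepsilon)^2\big)b_N(X)-\varepsilon^2\big(b_N(Z)+\Delta_N(X,Z)\big).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $b_N(X)=0$.
\end{proof}

\subsection{Data processing and its cases of equality}

We pass from convexity to channels by the standard dilation and averaging argument of Lindblad and Uhlmann; see \cite{Lin75,OP}.

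\begin{theorem}[Data processing for $\D_m$]\label{t:dpi}
Let $m\ge2$ and $\lambda\in\RR^{m-1}$, and let $\Phi$ be a channel. Then the following hold:
\begin{enumerate}
\item\label{t:d1} $\overline{\D_m^\lambda}(\Phi X,\Phi Y)\le\overline{\D_m^\lambda}(X,Y)$ for all positive semidefinite $X,Y$.
\item\label{t:d2} If $X,Y\in\PP_n$ and $\Phi$ is strictly positive, then $\D_m^\lambda(\Phi X,\Phi Y)=\D_m^\lambda(X,Y)$ if and only if $\Phi$ is reversible on $\{X,Y\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $Q=\D_m^\lambda$. By Theorem~\ref{t:convex} and Proposition~\ref{p:chain}, $\overline Q$ is convex, lsc and unitarily invariant.

\ref{t:d1}: Assume first that $X,Y\in\PP_n$ and that $\Phi$ is strictly positive. By Stinespring's theorem there are a unit vector $v\in\CC^p$ and a unitary $U\colon\CC^n\otimes\CC^p\to\CC^k\otimes\CC^l$ such that $\Phi(R)=\Tr_2U(R\otimes vv^*)U^*$, where $\Tr_2$ is the partial trace over $\CC^l$. Consider the pairs
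\[
P_1:=\big(U(X\otimes vv^*)U^*,\ U(Y\otimes vv^*)U^*\big),\qquad P_0:=\big(\Phi X\otimes I/l,\ \Phi Y\otimes I/l\big).
\]
Approximating $vv^*$ by states and using \eqref{e:tensor}, we get $\overline Q(P_1)\le Q(X,Y)$.

The map $\Pi(R):=(\Tr_2R)\otimes I/l$ is the average of the conjugations by the $l^2$ Weyl unitaries on $\CC^l$. Applied to both entries of a pair, it therefore increases neither $\overline Q$ nor $\D$. Since $\Pi P_1=P_0$, equation \eqref{e:tensor} gives
\begin{equation}\label{e:sandwich}
Q(\Phi X,\Phi Y)=Q(P_0)\le\overline Q(P_1)\le Q(X,Y).
\end{equation}

In general, choose positive definite pairs $(X_j,Y_j)\to(X,Y)$ with $Q(X_j,Y_j)\to\overline Q(X,Y)$. Apply \eqref{e:sandwich} to these pairs and the channels $(1-\frac1j)\Phi+\frac1{jk}\Tr(\cdot)I$, and take the lower limit.

\ref{t:d2}: If $\Psi$ reverses $\Phi$, then applying \ref{t:d1} to $\Psi$ gives equality. Conversely, suppose that equality holds throughout \eqref{e:sandwich}. The pairs $P_t:=(1-t)P_0+tP_1$ are positive definite for $-\varepsilon<t<1$, for some $\varepsilon>0$, and $\Pi P_t=P_0$. Hence
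\[
Q(P_t)\ge Q(P_0)\quad\text{and}\quad\D(P_t)\ge\D(P_0)\qquad(-\varepsilon<t<1).
\]
By convexity, $Q(P_t)$ is then constant for $0\le t<1$. Theorem~\ref{t:convex}\ref{t:c2} shows that $\D(P_t)$ is affine there. Its derivative vanishes at the interior minimum $t=0$, so it too is constant for $0\le t<1$. By Fact~\ref{f:matrix}\ref{f:lsc},
\[
\D(X,Y)=\D(P_1)\le\liminf_{t\uparrow1}\D(P_t)=\D(\Phi X,\Phi Y)\le\D(X,Y).
\]
Now apply Fact~\ref{f:matrix}\ref{f:petz}.
\end{proof}

Denote the loss of relative entropy by $\delta_\Phi(X,Y):=\D(X,Y)-\D(\Phi X,\Phi Y)$.

\begin{corollary}[A remainder in Lindblad's inequality]\label{c:remainder}
Let $X,Y\in\PP_n$, and let $(Z_i)$ be their optimal chain for $\M_m$. Then, for every strictly positive channel $\Phi$,
\begin{equation}\label{e:remainder}
\delta_\Phi(X,Y)\ \ge\ \M_m(X,Y)-\M_m(\Phi X,\Phi Y)\ \ge\ \sum_{i=0}^{m-1}\delta_\Phi(Z_{i+1},Z_i)\ \ge\ 0 .
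\end{equation}
The last sum is positive unless $\Phi$ is reversible on $\{X,Y\}$. The first inequality fails in general if its right side is multiplied by a constant $c>1$.
\end{corollary}
\begin{proof}
The first inequality is Theorem~\ref{t:dpi} together with \eqref{e:chain}. The second holds because $(\Phi Z_i)$ is a chain from $\Phi Y$ to $\Phi X$. The third is Lindblad's inequality.

Suppose that the sum vanishes. Then $Z_{i+1}$ minimizes $\delta_\Phi(\cdot,Z_i)$, so the gradient vanishes there:
\[
\log Z_{i+1}-\log Z_i=\Phi^*(\log\Phi Z_{i+1}-\log\Phi Z_i).
\]
Summing over $i$ and pairing with $X$ gives $\delta_\Phi(X,Y)=0$. So $\Phi$ is reversible by Fact~\ref{f:matrix}\ref{f:petz}.

Finally, let $c>1$. The function $\D-c\M_m$ is positively homogeneous, and it is additive over the entries of diagonal matrices. If it did not increase under the trace map on $2\times2$ matrices, it would be subadditive, and hence convex, for $n=1$. For $n=1$, however, \eqref{e:opt} reads $z_{i+1}/z_i=1+\log(z_i/z_{i-1})$. This forces $z_i/z_{i-1}>1/e$ for $i<m$, so $z_{m-1}>e^{1-m}$ when $y=1$. By the envelope theorem,
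\[
\frac{d}{dx}(\D-c\M_m)(x,1)=(1-c)\log x+c\log z_{m-1}\to+\infty\qquad\text{as }x\downarrow0,
\]
which is impossible for a convex function.
\end{proof}

The chain in \eqref{e:remainder} does not depend on $\Phi$. Every channel thus loses at least as much on the pair $(X,Y)$ as it does on all the links of this one chain together.

\subsection{Restriction to states}

For states $X,Y$, let $\D_m^\circ(X,Y)$ be the supremum in \eqref{e:work} over chains of states. This is the order-$m$ Fitzpatrick distance of the subdifferential of $\ent$ restricted to trace one, whose values are $\log Z+\RR I$. For diagonal matrices and $m=2$, it is the Fitzpatrick logistic loss of \cite{RCDB} evaluated at $\log Y$.

\begin{corollary}[Data processing for states]\label{c:states}
For states $X,Y$ and every strictly positive channel $\Phi$, we have $\D_m^\circ(\Phi X,\Phi Y)\le\D_m^\circ(X,Y)$. Equality holds if and only if $\Phi$ is reversible on $\{X,Y\}$.
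\end{corollary}
\begin{proof}
On chains of states, $J^\lambda=J^0+\sum_i\lambda_i$. Hence $\D_m^\circ\le\D_m^\lambda+\sum_i\lambda_i$ at every pair of states, for every $\lambda$.

At $(X,Y)$, the minimum of $J^0$ over chains of states is attained, by Proposition~\ref{p:chain}. Its Lagrange multipliers give a $\lambda$ for which the minimizer satisfies \eqref{e:opt}. For this $\lambda$,
\[
\D_m^\circ(\Phi X,\Phi Y)\le\D_m^\lambda(\Phi X,\Phi Y)+\sum_i\lambda_i\le\D_m^\lambda(X,Y)+\sum_i\lambda_i=\D_m^\circ(X,Y).
\]
Equality forces reversibility by Theorem~\ref{t:dpi}\ref{t:d2}. Conversely, a channel that reverses $\Phi$ is strictly positive, since it maps $\Phi Y$ to $Y$. The inequality just proved applies to it and gives equality.
\end{proof}

\begin{remark}[Work extraction]
Consider a system at unit temperature, in state $X$, with Hamiltonian $-\log Y$. For $i=m-1,\dots,1$, switch the Hamiltonian suddenly to $-\log Z_i$ and let the system thermalize. Then switch back to $-\log Y$. Protocols of this kind are studied in \cite{AG,AHYKW}. The mean work extracted is the sum in \eqref{e:work}, so $\D_m^\circ(X,Y)$ is the most that $m-1$ thermalizations can yield. Corollary~\ref{c:states} shows that no channel fixing the Gibbs state $Y$ can increase this amount, whatever coherence $X$ has.
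\end{remark}

\begin{example}[Joint convexity is lost on the simplex]\label{ex:simplex}
Although $\D$ is jointly convex on states, $\D_2^\circ$ is not, even for diagonal $3\times3$ matrices. Identify these with vectors and use entrywise operations. Let $k=(0,\frac14,\frac12)$. For $y$ in the open simplex, put $z=ye^k/\langle y,e^k\rangle$.

By \eqref{e:work}, $\scal xk-\D_2^\circ(x,y)\le\scal zk$ for every $x$ in the open simplex. Equality holds at the positive probability vector $x=z(1+k-\scal zk)$, because \eqref{e:opt} is then satisfied for a suitable multiplier. If $\D_2^\circ$ were jointly convex, then
\[
y\mapsto\max_x\big(\scal xk-\D_2^\circ(x,y)\big)=\frac{\langle y,ke^k\rangle}{\langle y,e^k\rangle}=:\frac\alpha\beta
\]
would be concave. The vectors $1$, $e^k$ and $ke^k$ are linearly independent, so $(\alpha,\beta)$ are affine coordinates on the simplex. But the Hessian of $\alpha/\beta$ has determinant $-\beta^{-4}<0$, a contradiction.
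\end{example}

\section{Conclusion}\label{s:conclusion}

For the scalar logarithm, the smallest, the Fenchel--Young and the largest representatives all give distances that obey data processing. For matrices, Section~\ref{s:compute} showed that the largest one does not. Section~\ref{s:main} showed that the smallest one does, and that so does every member of the Fitzpatrick sequence leading from it to the relative entropy. All these distances have the same cases of equality. The reason is Proposition~\ref{p:tele}: the optimality equations of the Fitzpatrick chain make the Lieb defects telescope.

\subsubsection*{Future work}

We leave three questions open. First, the relative entropy decreases under maps that are merely positive and trace-preserving \cite{MHR}. Our dilation argument needs complete positivity, and we do not know whether $\D_m$ has the stronger property. Second, are the increments $\D_{m+1}-\D_m$ themselves jointly convex? Third, the representatives of $\log$ whose distances satisfy data processing are closed under suprema, so there is a largest one. What is it?

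\end{document}
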